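\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Condensation and strong inconsistency of diagonal scaling for Gaussian spike models with low sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study diagonal scaling of a Gaussian sample covariance matrix when the sample size $n$ is much smaller than the dimension $p$, a case left open by Sei (2018).
In the equicorrelated spike model with $(\log p)^2\ll n\ll p$, the behavior is determined by one number $k$, essentially the expected number of variables whose sample covariance with the population index is negative.
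The scaling ceases to exist at $k=n/e$.
Below this threshold, if $k\to\infty$, about $\kappa n$ variables take a fraction $\kappa$ of the total weight, where $\kappa e^{-\kappa}=k/n$.
The scaling is consistent if and only if $k=o(1+n^2/p)$.
Thus it can be strongly inconsistent even when principal component analysis is consistent.
The results extend, with an explicit change of constants, to every covariance matrix whose scaled version has one spike and a well-conditioned remainder.
Finitely many further factors with bounded loadings leave the consistency threshold unchanged to leading order.
\end{abstract}

\section{Main results}

Let the rows of an $n\times p$ matrix $X$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is positive definite, and put $S=X^\top X/n$.
The diagonal scaling of $S$ is the vector $\hat w$ with positive entries such that
\begin{align}
 \hat w_i\,(S\hat w)_i=1,\qquad i=1,\ldots,p.
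 \label{eq:scaling}
\end{align}
It exists if and only if $Xv\neq0$ for every non-zero $v\geq0$, and it is then the unique minimizer of $\frac12w^\top Sw-\sum_i\log w_i$ \cite{MO}.
Let $w_0$ be the diagonal scaling of $\Sigma$.
These vectors are the weights of the objective general index \cite{Sei16} and of the risk parity portfolio \cite{MRT}.

The distribution of the ratios $\hat w_i/w_{0i}$ depends only on the scaled matrix
\[
 A=\diag(w_0)\,\Sigma\,\diag(w_0),\qquad A\one=\one,
\]
where $\one=(1,\ldots,1)^\top$.
Let $\pi=(\pi_1,\ldots,\pi_p)$ list these ratios in decreasing order, normalized to have sum one, and put
\[
 \cC=\frac{1}{\sqrt p\,\|\pi\|}.
\]
Here $\|\cdot\|=\|\cdot\|_2$.
If $w_0$ is proportional to $\one$, then $\cC$ is the cosine of the angle between $\hat w$ and $w_0$.
We set $\cC=0$ when (\ref{eq:scaling}) has no solution.
The scaling is \emph{consistent} if $\cC\to1$ in probability.
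It is \emph{strongly inconsistent} if it exists with probability tending to one and $\cC\to0$ in probability.

Write $\alpha=n/p$.
Sei \cite{Sei18} considered the spike model
\begin{align}
 \Sigma=\Omega\frac{\one\one^\top}{p}+I
 \label{eq:spike}
\end{align}
when $\alpha$ has a limit in $[1,\infty)$.
His replica calculation predicts inconsistency, but no strong inconsistency of the kind known for principal component analysis.
He left open the case $\alpha\to0$, in which principal components are well understood \cite{JM,SSM,YA}.
There $S$ has rank $o(p)$, and even the existence of $\hat w$ is in question.

We begin with (\ref{eq:spike}), allowing $\Omega\geq0$ to depend on $p$ in any way.
Let $\bar\Phi$ be the upper tail of the standard normal distribution, and put
\[
 k=p\,\bar\Phi(\sqrt{\alpha\Omega}),\qquad \lambda=\frac{ek}{n}.
\]
The number $k$ approximates the expected number of negative entries of $Sw_0$.
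If $\lambda<1$, define $\kappa\in(0,1)$ by
\begin{align}
 \kappa e^{-\kappa}=\frac kn.
 \label{eq:kappa}
\end{align}

\begin{theorem}\label{thm:spike}
Assume (\ref{eq:spike}), $n/p\to0$ and $n/(\log p)^2\to\infty$.
\begin{itemize}
\item[(i)] The probability that (\ref{eq:scaling}) has a solution tends to one if $\limsup\lambda<1$, and to zero if $\liminf\lambda>1$.
\item[(ii)] Suppose that $\limsup\lambda<1$ and $k\to\infty$. With $\log_+=\max(\log,0)$, put
\begin{align}
 \pi^\circ_j=\frac{1-\kappa}{p}+\frac1n\log_+\frac{\kappa n}{j},\qquad j=1,\ldots,p.
 \label{eq:profile}
\end{align}
Then $\|\pi-\pi^\circ\|_d=o_P(\|\pi^\circ\|_d)$ for $d=1,2$. In particular,
\begin{align}
 \cC=\frac{1+o_P(1)}{\sqrt{1+2\kappa/\alpha}}.
 \label{eq:cos}
\end{align}
\item[(iii)] Suppose that $k\to k_0\in[0,\infty)$ and $p/n^2\to c_0\in[0,\infty]$. Then $\cC$ converges in distribution to
\[
 \Bigl(1+c_0\sum_{j=1}^{N}E_j^2\Bigr)^{-1/2},
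\]
where $N$ is Poisson with mean $k_0$, the $E_j$ are standard exponential, all are independent, and $\infty\cdot0=0$.
\item[(iv)] The scaling is consistent if and only if $k/(1+n^2/p)\to0$. If $k/(1+n^2/p)\to\infty$, then $\cC\to0$ in probability.
\end{itemize}
\end{theorem}

We call the phenomenon in (ii) condensation.
A fraction $1-\kappa$ of the weight is spread correctly over all $p$ variables.
The remaining fraction $\kappa$ sits on about $\kappa n$ variables, whose weights follow the exponential distribution with mean $1/n$.
The solution disappears at the point where the condensate would take all the weight.

In terms of the signal strength there are three phases.

\begin{corollary}\label{cor}
Assume (\ref{eq:spike}), $n\to\infty$ and $n/p\to0$.
Suppose that $\log n/\log p\to\beta\in[0,1]$ and $\alpha\Omega/\log(1/\alpha)\to\gamma\in[0,\infty]$.
Put $\gamma_*=\min\{4,\,2/(1-\beta)\}$.
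If $\gamma<2$, the probability that the scaling exists tends to zero.
If $2<\gamma<\gamma_*$, the scaling is strongly inconsistent.
If $\gamma>\gamma_*$, it is consistent.
\end{corollary}

The first principal component is consistent as soon as $\alpha\Omega\to\infty$ \cite{SSM}.
Hence the comparison made in \cite{Sei18} for $\alpha\geq1$ is reversed in the middle phase.

Next we remove the symmetry of the model.
Every scaled matrix can be written as $A=\one\one^\top/p+B$ with $B\one=0$.
We assume that
\begin{align}
 B\one=0,\quad\mbox{and the other $p-1$ eigenvalues of $B$ lie in $[h,Lh]$},
 \label{eq:class}
\end{align}
where $L$ is fixed and $h>0$ may depend on $p$.
The eigenvectors are arbitrary.
Define
\begin{align}
 s_i^2=\frac{n}{pB_{ii}},\quad
 k=\sum_i\bar\Phi(s_i),\quad
 \psi(\theta)=\frac1n\sum_i\bar\Phi(s_i)\frac{e^{\theta s_i^2}}{s_i^2},\quad
 \lambda=\min_{\theta>0}\frac{\psi(\theta)}{\theta}.
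 \label{eq:general}
\end{align}
If $\lambda<1$, let $\theta$ be the smaller root of $\psi(\theta)=\theta$ and put $\kappa=\psi'(\theta)$.
When the $B_{ii}$ are equal, these definitions give $\lambda=ek/n$ and (\ref{eq:kappa}).

\begin{theorem}\label{thm:general}
Let $A=\one\one^\top/p+B$ satisfy (\ref{eq:class}), and let $n/p\to0$ and $n/(\log p)^2\to\infty$.
Then (i)--(iv) of Theorem~\ref{thm:spike} hold with these $k$, $\lambda$ and $\kappa$.
\end{theorem}

The off-diagonal entries of $B$ therefore have no effect on the limit.
To leading order, the consistency threshold also survives further spikes.

\begin{theorem}\label{thm:factors}
Let $A=\one\one^\top/p+FF^\top/p+B$, where $B$ satisfies (\ref{eq:class}) and $F$ is a $p\times r$ matrix with $r$ fixed, uniformly bounded entries and $F^\top\one=0$.
Define $s_i$ by (\ref{eq:general}) and put $k(z)=\sum_i\bar\Phi(zs_i)$.
Suppose that $n\to\infty$, $n/p\to0$ and $\min_is_i\to\infty$.
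If $k(z)/(1+n^2/p)\to0$ for a fixed $z\in(0,1)$, then $\cC\to1$ in probability.
If $k(z)/(1+n^2/p)\to\infty$ for a fixed $z>1$, then $\cC\to0$ in probability.
\end{theorem}

The logarithm in Corollary~\ref{cor} comes from the estimator.
Linear shrinkage, in the spirit of \cite{LW}, removes it.

\begin{proposition}\label{prop}
Let $\Sigma$ be any covariance matrix with $\max_iA_{ii}\leq L\min_iA_{ii}$, and let $n/\log p\to\infty$.
If $\omega\alpha\to\infty$ and $\omega\max_iA_{ii}\to0$, then the diagonal scaling of $S+\omega\,\diag(S)$ is consistent.
In the model (\ref{eq:spike}), such an $\omega$ exists whenever $\alpha\Omega\to\infty$.
\end{proposition}

The closest earlier results concern existence, which is the event that the convex hull of the columns of $X$ misses the origin.
Kabluchko and Zaporozhets \cite{KZ} give exact formulas for this probability for shifted Gaussian points.
For (\ref{eq:spike}), the general bounds of Hayakawa, Lyons and Oberhauser \cite{HLO} place the transition between $k$ of order one and $k$ about $3n$.
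By \cite{ALMT} it occurs when $n$ passes the statistical dimension of a cone, so part (i) amounts to evaluating that dimension.
To our knowledge, the condensation law and the consistency criterion are new.
A related concentration of weights was found by the replica method for the long-only minimum variance portfolio with $n$ proportional to $p$ \cite{KPC}.

Finally, consider (\ref{eq:spike}) with $n$ fixed, as in \cite{JM}, and let $\Omega/(p\log p)\to c_1\in(0,\infty)$.
Then the scaling exists with limiting probability $\Prob(\chi_n^2>2/c_1)$, and $\cC\to1$ in probability on that event.
This is shown at the end of Section~\ref{sec:proof}.

Section~\ref{sec:proof} derives Theorems~\ref{thm:spike} and~\ref{thm:general} from five lemmas, and Section~\ref{sec:discussion} lists open problems.
The lemmas, Theorem~\ref{thm:factors} and Proposition~\ref{prop} are proved in the Appendix.

\section{Proof based on non-negative least squares}\label{sec:proof}

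We show that $\hat w$ is, up to a factor, the sum of a nearly constant vector and a near-minimizer of a quadratic function on the orthant.
We then locate all the near-minimizers by Gaussian comparison.

Positive constants $c,C$ may change from line to line.
For a vector $x$, we write $x_+$ and $x_-$ for its positive and negative parts, so that $x=x_+-x_-$, and $x^\downarrow$ for its decreasing rearrangement.
Reciprocals, maxima and absolute values of vectors are entrywise.
The map $x\mapsto x^\downarrow$ is a contraction for $\|\cdot\|_1$ and $\|\cdot\|_2$.
We pass to subsequences freely, and ``with high probability'' means with probability tending to one.

\subsection{Reduction to a quadratic problem}

We may take $\Sigma=A$.
The vector $y=X\one/\sqrt p$ is standard normal.
It is independent of $X-y\one^\top/\sqrt p$, whose rows are $N(0,B)$.
Condition on $y$, rotate $y$ to the first axis of $\mathbb R^n$, and multiply the data by $\sqrt p/\|y\|$.
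This does not change $\pi$.
The new data matrix has first row $b^\top$ and remaining rows $Z$, where $b-\one$ and the $n-1$ rows of $Z$ are independent $N(0,\Gamma)$ vectors and
\[
 \Gamma=\frac{pB}{\|y\|^2},\qquad \one^\top b=p,\qquad Z\one=0.
\]

From now on we put $s_i=\Gamma_{ii}^{-1/2}$, $s=\min_is_i$ and $q_i=\bar\Phi(s_i)$, and we define $k,\psi,\lambda,\theta,\kappa$ from these $s_i$.
By (\ref{eq:class}), $s^2\leq s_i^2\leq Ls^2$.
Hence the minimizer $\theta_*$ of $\psi(\theta)/\theta$ lies in $[1/(Ls^2),1/s^2]$, and $\lambda=\psi'(\theta_*)\asymp k/n$.
If $\lambda<1$, then $\theta<\theta_*$, so that
\begin{align}
 \kappa\leq\lambda,\qquad \kappa\asymp\theta s^2\asymp k/n.
 \label{eq:sizes}
\end{align}
If $k=O(n)$, then $s\to\infty$, because $n=o(p)$.

The new definition multiplies every $s_i^2$ by $\|y\|^2/n=1+O_P(n^{-1/2})$.
If $s^2\leq4\log p$, the assumption $n/(\log p)^2\to\infty$ shows that the $q_i$ change by factors $1+o_P(1)$, uniformly in $i$.
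So do $k$ and $\lambda$.
So does $\kappa$ when $\limsup\lambda<1$, since $\log(\psi(\theta)/\theta)$ has slope $\kappa-1$ in $\log\theta$ at the root.
If $s^2>4\log p$, then $k\to0$ under both definitions.
It therefore suffices to prove (i)--(iv) for deterministic $\Gamma$.
For this we use only $n\to\infty$ and $n/p\to0$.

Define
\[
 Q(a)=\frac12\|Za\|^2+b^\top a\quad(a\geq0),
 \qquad
 \cE=\frac1{s^2}\Bigl(\frac np+\frac kn\Bigr).
\]
The sample variance of the weights $\one/p+a$ is proportional to $1+2Q(a)+(b^\top a)^2$.
Thus minimizing $Q$ is close to finding the best long-only hedge of the population index within the sample.
The number $\cE$ is the precision needed for $Q$.

\begin{lemma}\label{lem:exist}
Almost surely, (\ref{eq:scaling}) has a solution if and only if $\inf Q>-\infty$.
In that case the shortest vector $\xi^*$ with $b+Z^\top\xi^*\geq0$ satisfies $\|\xi^*\|^2=-2\min Q$, and a positive multiple $w$ of $\hat w$ satisfies
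\begin{align}
 b^\top w=1,\quad w=\frac{\nu}{\tau},\quad\mbox{where}\quad
 \xi=Zw,\quad \tau=b+Z^\top\xi,\quad \nu=\frac{1+\|\xi\|^2}{p}.
 \label{eq:normal}
\end{align}
Moreover, $\one^\top\tau=p$.
\end{lemma}

\begin{lemma}\label{lem:split}
Let $k=O(n)$.
\begin{itemize}
\item[(a)] If $\inf Q\geq-O_P(\cE)$, then $w=v+a$, where
\[
 \|v-\one/p\|=o_P(p^{-1/2}),\qquad a\geq0,\qquad Q(a)\leq\min Q+o_P(\cE).
\]
\item[(b)] If $k=O(1)$ and $n^2=O(p)$, then $\|w-\one/p\|=o_P(p^{-1/2})$ on the event $b>0$. This holds also for fixed $n$.
\end{itemize}
\end{lemma}

The next lemma covers the neighborhood of the existence threshold as well.

\begin{lemma}\label{lem:ball}
Let $s\to\infty$ and fix $\varepsilon>0$.
On the event $\cC\geq\varepsilon$, we have $p\nu=1+o_P(1)$ and $\|\xi\|=O_P(\sqrt\alpha/s)$.
\end{lemma}

\subsection{Gaussian comparison}

Put $D=\diag(s_i)$, $R=D\Gamma D$, $t=Db$ and $\|x\|_R^2=x^\top Rx$.
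Then $t$ has mean $(s_i)$, and its covariance $R$ has unit diagonal.
By (\ref{eq:class}),
\begin{align}
 c\|x\|^2-\frac Cp\|x\|_1^2\leq\|x\|_R^2\leq C\|x\|^2.
 \label{eq:R}
\end{align}
In particular $\sum_jR_{ij}^2\leq C$, and $|R_{ij}|\leq1-c$ for $i\neq j$ and large $p$.

Let $g\sim N(0,R)$ and $H\sim\chi_{n-1}$ be independent of each other and of $t$.
For $a=Dx\geq0$, define
\[
 \tilde Q(a)=\frac12u(x)_+^2+t^\top x,\qquad u(x)=H\|x\|_R+g^\top x.
\]
We use the convex Gaussian min-max theorem \cite{Gordon}, \cite[Theorem~3]{TOH} in the following form.
Conditionally on $t$, for every closed subset $\mathcal X$ of the orthant and every real $z$,
\begin{align}
 \Prob\Bigl(\inf_{\mathcal X}Q<z\Bigr)\leq2\Prob\Bigl(\inf_{\mathcal X}\tilde Q\leq z\Bigr),
 \qquad
 \Prob\Bigl(\inf_{a\geq0}Q>z\Bigr)\leq2\Prob\Bigl(\inf_{a\geq0}\tilde Q\geq z\Bigr).
 \label{eq:cgmt}
\end{align}
To obtain this from the version for compact sets, write $\frac12\|Za\|^2=\max_\xi(\xi^\top Za-\frac12\|\xi\|^2)$, restrict $a$ and $\xi$ to balls, and replace $R$ by $R+\varepsilon I$.
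Then let $\varepsilon\to0$, the radius for $\xi$ tend to infinity, and the radius for $a$ tend to infinity, in this order.
Using such inequalities to identify the profile of a minimizer is a known method \cite{TOH,MM}.
Here it must be carried out at the scale $\cE$, which may correspond to only a few active coordinates.

The minimizer of $\tilde Q$ is built from the rare negative entries of a Gaussian vector.

\begin{lemma}\label{lem:tails}
Let $s\to\infty$, and let $\rho_0\geq0$ be deterministic with $\rho_0s=O(1)$.
Put $\theta_0=\rho_0^2/2$ and
\[
 T=t+\rho_0g,\quad \eta=T_-,\quad \sigma=T_+,\quad m=D\eta,\quad K=n\psi'(\theta_0)\asymp k.
\]
\begin{itemize}
\item[(a)] $\|\eta\|=O_P(\sqrt k/s)$. If $k\to\infty$, then
\begin{gather*}
 \|\eta\|^2=(1+o_P(1))\,2n\psi(\theta_0),\qquad
 g^\top\eta=-(1+o_P(1))\rho_0K+O_P(\|\eta\|),\\
 \sum_j\bigl|m_j^\downarrow-\log_+(K/j)\bigr|^d=o_P(k),\qquad d=1,2.
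\end{gather*}
\item[(b)] $\Prob(\min_i|t_i|\leq z/s)\leq Ckz$ for $0<z\leq1$. If $\rho_0=0$ and $k\to k_0<\infty$, then $\|m\|^2$ converges in distribution to $\sum_{j\leq N}E_j^2$.
\item[(c)] $\bigl\|\bigl(|(R-I)\eta|-\sigma/2\bigr)_+\bigr\|=o_P(\sqrt k/s)$. Hence $\|\eta\|_R^2=\|\eta\|^2+o_P(k/s^2)$.
\item[(d)] With high probability, uniformly in $x\in\mathbb R^p$,
\[
 \|x\|_1+|g^\top x|\leq O_P(\sqrt k)\|x\|+s\,\sigma^\top|x|,
 \qquad
 \|x\|\leq C\|x\|_R+\frac{Cs}{\sqrt p}\,\sigma^\top|x|.
\]
\end{itemize}
\end{lemma}

Suppose now that $\limsup\lambda<1$.
Along a subsequence, one of the following four cases holds.
In the first three we define a target vector $a^\circ$.
\begin{itemize}
\item[(A)] $kp/n^2\to0$. Put $a^\circ=0$.
\item[(B)] $kp/n^2\geq c$ and $k\to\infty$. Put $a_j^\circ=\log_+(\kappa n/j)/\{n(1-\kappa)\}$.
\item[(C)] $kp/n^2\geq c$ and $k\to k_0\in(0,\infty)$. Put $a^\circ=(Dt_-)^\downarrow/n$.
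\item[(D)] $kp/n^2\geq c$ and $k\to0$.
\end{itemize}

\begin{lemma}\label{lem:near}
In cases (A) and (B), and on the event $t_-\neq0$ in case (C), we have $\inf Q\geq-O_P(\cE)$.
Moreover, every random $a\geq0$ with $Q(a)\leq\inf Q+o_P(\cE)$ satisfies
\begin{align}
 \|a^\downarrow-a^\circ\|^2=o_P\Bigl(\frac1p+\frac k{n^2}\Bigr),\qquad
 \|a^\downarrow-a^\circ\|_1=o_P(1).
 \label{eq:near}
\end{align}
\end{lemma}

\subsection{Derivation of Theorem~\ref{thm:spike} and Theorem~\ref{thm:general}}

First let $\limsup\lambda<1$.
On the event $b>0$ we have $\inf Q=0$, and in case (D) this event has high probability.
Together with Lemmas~\ref{lem:exist} and~\ref{lem:near}, this proves existence in all four cases.

Whenever Lemma~\ref{lem:near} applies, Lemma~\ref{lem:split}(a) shows that $w^\downarrow-\one/p-a^\circ$ satisfies the two bounds in (\ref{eq:near}).
As $K\to\infty$,
\[
 \sum_j\log_+(K/j)\sim K,\qquad \sum_j\log_+^2(K/j)\sim2K.
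\]
In case (B), it follows that $\one^\top w=1/(1-\kappa)+o_P(1)$, and dividing by this sum gives (\ref{eq:profile}).
In case (A), the second term of (\ref{eq:profile}) is negligible in both norms, so the same conclusion holds.
Since $p\|\pi^\circ\|^2\sim1+2\kappa/\alpha$, we obtain (ii).

In case (A) we have $\cC\to1$, whether or not $k\to\infty$.
In cases (C) and (D) we have $n^2=O(p)$, so Lemma~\ref{lem:split}(b) gives $\cC\to1$ on the event $b>0$.
On the complementary event in case (C),
\[
 \cC^{-2}=(1+o_P(1))\Bigl(1+\frac p{n^2}\|Dt_-\|^2\Bigr).
\]
Lemma~\ref{lem:tails}(b) now proves (iii).
For $c_0=\infty$ we use its first assertion, by which $\|Dt_-\|$ is bounded away from zero in probability on the event $t_-\neq0$.

Next let $\liminf\lambda>1$.
Multiplying all the $s_i$ by a factor greater than one, with $R$ fixed, increases $t$ and hence increases $\inf Q$.
As the factor grows, $\lambda$ moves continuously to zero.
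We may therefore assume that $\lambda$ is a constant greater than one, so that $k\asymp n$.
At $\theta_*$ we have $\psi=\theta_*\psi'$ and $\psi'=\lambda$.
Also $\theta_*\asymp s^{-2}$, and $\psi''\asymp s^2$ on $[0,\theta_*]$.
Hence, for a small fixed $\varepsilon$, the point $\theta_0=(1-\varepsilon)\theta_*$ satisfies
\[
 (1+c)\,\theta_0\psi'(\theta_0)\leq\psi(\theta_0)\leq(1-c)\,\theta_0\psi'(\theta_0)^2.
\]
By Lemma~\ref{lem:tails}(a) and (c), with high probability,
\begin{align*}
 u(\eta)&=n\bigl\{\sqrt{2\psi(\theta_0)}-\sqrt{2\theta_0}\,\psi'(\theta_0)+o_P(s^{-1})\bigr\}<0,\\
 t^\top\eta&=-\|\eta\|^2-\rho_0g^\top\eta
 =-2n\bigl\{\psi(\theta_0)-\theta_0\psi'(\theta_0)+o_P(s^{-2})\bigr\}<0.
\end{align*}
Thus $\tilde Q\to-\infty$ along the ray through $D\eta$.
Letting $z\to-\infty$ in the second inequality of (\ref{eq:cgmt}) gives $\Prob(\inf Q>-\infty)\to0$.
This completes (i).

For (iv), suppose that $k/(1+n^2/p)\to\infty$.
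By (i) we may assume $k=O(n)$.
Taking the inner product of $\tau>0$ with $Dt_-$, which is independent of $Z$, gives
\[
 \|t_-\|^2\leq\|ZDt_-\|\,\|\xi\|=O_P(\sqrt n)\,\|t_-\|\,\|\xi\|.
\]
On the event $\cC\geq\varepsilon$, Lemma~\ref{lem:ball} then yields $s^2\|t_-\|^2=O_P(n^2/p)$.
But $s^2\|t_-\|^2\geq ck$ with high probability, by Lemma~\ref{lem:tails}(a).
Hence $\Prob(\cC\geq\varepsilon)\to0$.
If instead $k/(1+n^2/p)$ has a finite limit, then $k=o(n)$, and (ii), (iii) and (\ref{eq:sizes}) show that $\cC\to1$ exactly when this limit is zero.
Theorem~\ref{thm:general} is proved.

In the model (\ref{eq:spike}), definition (\ref{eq:general}) gives $s_i^2=n(\Omega+1)/(p-1)$.
Replacing this by $\alpha\Omega$ changes $k$ by a factor $1+o(1)$ if $\alpha\Omega\leq4\log p$, and otherwise both versions of $k$ tend to zero.
This proves Theorem~\ref{thm:spike}.
In Corollary~\ref{cor}, conditionally on $y$, we have $\log(k/p)/\log\alpha\to\gamma/2$.
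Comparing $k$ with $n=p\alpha$ and with $1+n^2/p=1+p\alpha^2$ gives the three phases.

Finally, let $n$ be fixed and $\Omega/(p\log p)\to c_1$.
Then $s^2\sim c_1\|y\|^2\log p$.
If $c_1\|y\|^2>2$, then $k\to0$ and Lemma~\ref{lem:split}(b) applies.
If $c_1\|y\|^2<2$, then $k\to\infty$.
Add independent rows to $Z$ so that their number tends to infinity but is $o(k)$.
This only increases $Q$, and (i) shows that $\inf Q=-\infty$ with high probability.

\section{Discussion}\label{sec:discussion}

Equation (\ref{eq:scaling}) requires every variable to have positive sample covariance with the estimated index.
When $n\ll p$, a few variables fail this requirement for the population index by chance.
Repairing one of them takes a weight of order $p/n$ times its population weight.
About $n^2/p$ such repairs dominate the Euclidean norm, and about $n/e$ initial failures cannot be repaired at all.

Several questions remain.
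We have not determined the existence probability when $\lambda\to1$.
With further factors we have located only the consistency threshold, and only to leading order.
The condensate may then interact with the factors, so we do not expect (\ref{eq:kappa}) to hold in general.
The proofs use Gaussianity and (\ref{eq:class}), and they do not cover heavy tails or the power-law spectrum simulated in \cite{Sei18}.
The results are asymptotic, and we have not examined their accuracy numerically.

\appendix
\section*{Appendix}

\section{Proof of lemmas}

Since $\Gamma$ has operator norm at most $C/s^2$, we have
\begin{align}
 \|Z\|_{\rm op}+\|b-\one\|=O_P(\sqrt p/s),\qquad
 \|Zv\|=O_P(\sqrt n/s)\,\|v\|
 \label{eq:norms}
\end{align}
for any $v$ independent of $Z$.
For $s_i\geq1$, we also use
\begin{align}
 \frac{c}{s_i}e^{-s_i^2/2}\leq q_i\leq e^{-s_i^2/2},\qquad
 \bar\Phi(s_i-z)\leq e^{2s_iz}q_i\quad(z\geq0).
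 \label{eq:mills}
\end{align}
The last inequality holds because the normal hazard rate is at most $2s_i$ on $(-\infty,s_i]$.

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
By duality for quadratic programs, $\inf Q>-\infty$ if and only if $b+Z^\top\xi\geq0$ is feasible, and then $\min Q=-\|\xi^*\|^2/2$.

If the scaling exists, then $b(b^\top\hat w)+Z^\top Z\hat w$ is a positive multiple of $1/\hat w$.
Its entries sum to $p\,b^\top\hat w$, so $b^\top\hat w>0$.
Normalizing to $b^\top w=1$ gives $\tau=\nu/w>0$ for some $\nu$, and $p\nu=w^\top\tau=1+\|\xi\|^2$.
In particular the system is feasible.

Conversely, suppose that $b+Z^\top\xi\geq0$, and let $v\geq0$ satisfy $b^\top v=0$ and $Zv=0$.
Then the columns of the data matrix indexed by the support of $v$ are orthogonal to $(1,\xi)$.
Almost surely any $n$ columns are linearly independent, so columns lying in a common hyperplane through the origin are linearly independent.
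Hence $v=0$, and the scaling exists.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
(a) Put $\tau^*=b+Z^\top\xi^*\geq0$.
Since $\|\xi^*\|^2=O_P(\cE)=o_P(1)$, (\ref{eq:norms}) gives $\|\tau^*-\one\|^2=o_P(p)$.
By $\one^\top\tau=p$ and the Cauchy--Schwarz inequality,
\begin{align}
 1+\xi^\top\xi^*=w^\top\tau^*=\nu\sum_i\frac{\tau_i^*}{\tau_i}
 \geq\frac\nu p\Bigl(\sum_i\sqrt{\tau_i^*}\Bigr)^2=(1-o_P(1))\,p\nu.
 \label{eq:apriori}
\end{align}
As $p\nu=1+\|\xi\|^2$, it follows that $\|\xi\|\to0$ and $p\nu\to1$ in probability.

Let $\delta=1/20$ and define
\[
 v=\frac{\nu}{\max(\tau,\delta)},\qquad v^0=\frac{\nu}{\max(b,\delta)},\qquad a=w-v\geq0.
\]
The function $1/\max(\cdot,\delta)$ is Lipschitz, so
\[
 \|v-v^0\|=O_P\Bigl(\frac{\|\xi\|}{s\sqrt p}\Bigr),\qquad
 \|v^0-\nu\one\|=O_P\Bigl(\frac1{s\sqrt p}\Bigr).
\]
This proves the assertion about $v$.
The vector $v^0/\nu$ is independent of $Z$, and $Z\one=0$.
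Hence (\ref{eq:norms}) gives $\|Zv\|=O_P((\|\xi\|+\sqrt\alpha)/s^2)$.

Next,
\[
 a^\top\tau\leq\nu\,\#\{i:\tau_i<\delta\}
 \leq\nu\,\#\{i:b_i<2\delta\}+\nu\delta^{-2}\|Z^\top\xi\|^2.
\]
The last term is $O_P(\|\xi\|^2/s^2)$.
By (\ref{eq:mills}),
\[
 \E\,\#\{i:b_i<2\delta\}\leq\sum_iq_ie^{s_i^2/5}
 \leq e^{-s^2/20}\sum_i\sqrt{q_i}\leq e^{-s^2/20}\sqrt{pk}.
\]
This is $o(p\cE)$, because $\sqrt{pk}\leq n+kp/n=s^2p\cE$.
Since $\xi-Za=Zv$, we conclude that
\begin{align}
 Q(a)+\frac12\|\xi\|^2=\frac12\|Zv\|^2+a^\top\tau=o_P(\cE+\|\xi\|^2).
 \label{eq:gap}
\end{align}
Now $Q(a)\geq-O_P(\cE)$ implies $\|\xi\|^2=O_P(\cE)$.
Then $\|\xi\|\geq\|\xi^*\|$ implies $Q(a)\leq\min Q+o_P(\cE)$.

(b) On the event $b>0$ we have $\xi^*=0$, and (\ref{eq:apriori}) gives $p\nu\to1$.
By the first assertion of Lemma~\ref{lem:tails}(b), we may assume $\min_ib_i\geq s^{-5/2}$.
Then
\[
 \|1/b-\one\|^2\leq4\|b-\one\|^2+s^5\,\#\{i:b_i<1/2\}=O_P(p/s^2).
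\]
The inequality $(\nu/\tau-\nu/b)^\top(\tau-b)\leq0$ reads $\|\xi\|^2\leq\nu\,\xi^\top Z(1/b-\one)$.
Hence $\|\xi\|=O_P(\sqrt\alpha/s^2)$.
The longest column of $Z$ has norm $O_P(\sqrt{n+\log p}/s)$, and $\alpha(n+\log p)=O(1)$.
Therefore $\max_i|\tau_i-b_i|=O_P(s^{-3})$, so $\tau_i/b_i\to1$ uniformly in $i$.
The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
On the event $\cC\geq\varepsilon$, (\ref{eq:norms}) gives $1=b^\top w\geq(\varepsilon-o_P(1))\sqrt p\,\|w\|$.
So we may assume $\|w\|\leq M:=2/(\varepsilon\sqrt p)$, and then $\one^\top w=1+o_P(1)$.
Since $\one^\top\tau=p$, we also have $\one^\top w=\nu\sum_i1/\tau_i\geq p\nu\geq1$.
Thus $p\nu\to1$.

The vector $\tilde w=w/\sqrt{p\nu}$ minimizes $J(v)+\frac12\|Zv\|^2$ over $v>0$, where
\[
 J(v)=\frac12(b^\top v)^2-\frac1p\sum_i\log v_i.
\]
Let $v^M$ minimize $J$ subject to $\|v\|\leq M$. It is independent of $Z$.
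Since $\|\tilde w\|\leq M$, we have $J(\tilde w)\geq J(v^M)$.
Therefore $\|Z\tilde w\|\leq\|Zv^M\|=O_P(\sqrt\alpha/s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
The variable $T_i$ is $N(s_i,1+\rho_0^2)$.
By Mills' ratio, uniformly in $i$,
\begin{align}
 \Prob(m_i>z)=(1+o(1))\,q_ie^{\theta_0s_i^2}e^{-z},\qquad
 \Prob(m_i>z)\leq Cq_ie^{-z/2}.
 \label{eq:marginal}
\end{align}
The first relation holds for each fixed $z\geq0$, and the second for all $z\geq0$.

The normal comparison lemma \cite[Theorem~4.2.1]{LLR}, together with $|R_{ij}|\leq1-c$ and $\rho_0s=O(1)$, gives the following bound.
For any index set $U$ and any $z_i\geq0$,
\begin{align}
 \Bigl|\Prob(m_i\leq z_i\mbox{ for all }i\in U)-\prod_{i\in U}\Prob(m_i\leq z_i)\Bigr|
 \leq C\sum_{i\neq j\in U}\Delta_{ij},
 \label{eq:berman}
\end{align}
where $\Delta_{ij}=|R_{ij}|\exp\{-(s_i^2+s_j^2)/(2+2|R_{ij}|)\}$.
Call a pair $i\neq j$ \emph{strong} if $|R_{ij}|>1/(16L)$, and \emph{weak} otherwise.
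Each index belongs to at most $C$ strong pairs, and for these $\Delta_{ij}\leq Ce^{-cs^2}(q_i+q_j)$.
For weak pairs, $\Delta_{ij}\leq Ce^{s^2/8}|R_{ij}|q_iq_j$, while
\[
 \sum_j|R_{ij}|q_j\leq C\Bigl(\sum_jq_j^2\Bigr)^{1/2}\leq C\sqrt k\,e^{-s^2/4}.
\]
Consequently
\begin{align}
 \sum_{i\neq j}\Delta_{ij}\leq Ce^{-cs^2}(k+k^{3/2}).
 \label{eq:Delta}
\end{align}

(a) The first bound follows from (\ref{eq:marginal}).
Let $k\to\infty$.
Apply (\ref{eq:berman}) to pairs and use (\ref{eq:Delta}).
For bounded weights $c_i$ and fixed $z$, the sum $\sum_ic_i1\{m_i>z\}$ then has variance $o(k^2)$.
Integrate over $z$ against $1$ and $2z$, using (\ref{eq:marginal}) for domination.
The weights $c_i=s^2/s_i^2$ give the formula for $\|\eta\|^2$.
The weights $c_i=1$ give, in probability,
\[
 \frac1K\#\{i:m_i>z\}\to e^{-z},\qquad \frac1K\sum_im_i\to1,\qquad \frac1K\sum_im_i^2\to2.
\]
Thus the function $z\mapsto m^\downarrow_{\lceil zK\rceil}$ on $(0,\infty)$, extended by zero, converges pointwise to $\log_+(1/z)$, and its $L^1$ and $L^2$ norms converge.
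It therefore converges in $L^1$ and $L^2$, which is the assertion about $m^\downarrow$.

Finally, $g=\rho_0(1+\rho_0^2)^{-1}(T-\E T)+g'$, where $g'$ is independent of $T$ and has covariance at most $R$.
Since $(T-\E T)^\top\eta=-\|\eta\|^2-\sum_im_i=-(1+o_P(1))K$, the formula for $g^\top\eta$ follows.

(b) The density of $t_i$ on $[-1/s,1/s]$ is at most $Csq_i$, which proves the first assertion.
For the second, write each $e^{-zm_i^2}$ as a mixture of the indicators $1\{m_i\leq z_i\}$.
By (\ref{eq:marginal})--(\ref{eq:Delta}),
\[
 \E e^{-z\|m\|^2}=\prod_i\E e^{-zm_i^2}+o(1)\to\exp\{-k_0(1-\E e^{-zE_1^2})\}.
\]

(c) Write $R-I=M'+M''$, where $M'$ contains the strong pairs and $M''$ the weak ones.
Both matrices have bounded operator norm.
Put $\zeta=M''(\eta-\E\eta)$ and $Y=|M'\eta|+|\zeta|$.
Since $\|M''\E\eta\|^2\leq C\sum_iq_i^2=o(k/s^2)$, it is enough to show that $\E\|(Y-\sigma/2)_+\|^2=o(k/s^2)$.

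The Gaussian Poincar\'e inequality in $L^6$ \cite{Pisier} states that $\E|f-\E f|^6\leq C\,\E\|\nabla f\|^6$ for a Lipschitz function of a Gaussian vector with bounded covariance.
It gives
\[
 \E\zeta_i^6\leq C\,\E\Bigl(\sum_jR_{ij}^21\{T_j<0\}\Bigr)^3\leq C\sum_jR_{ij}^2q_j.
\]
The rows of $M'$ have boundedly many non-zero entries, so $\sum_i\E Y_i^6\leq Ck$.
Fix a small $\delta>0$.
The indices with $T_i>\delta s$ contribute at most $\sum_i\E Y_i^6/(\delta s/2)^4=O(k/s^4)$.
It remains to prove
\begin{align}
 \sum_i\E[Y_i^2;\,T_i\leq\delta s]\leq Cke^{-cs^2}.
 \label{eq:low}
\end{align}

Consider a strong pair.
If $T_i\leq\delta s$ and $\eta_j>0$, then $T_i+T_j\leq\delta s$.
This sum has mean $s_i+s_j$ and variance at most $4-c$.
For small $\delta$, the event has probability at most $\exp\{-(1+c)\min(s_i,s_j)^2/2\}$.
All moments of $\eta_j$ are bounded, so H\"older's inequality gives
$\E[\eta_j^2;\,T_i\leq\delta s]\leq Ce^{-cs^2}(q_i+q_j)$.
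This settles the part $M'\eta$.

For $\zeta_i$, condition on $T_i-s_i=z$.
By the Poincar\'e inequality and by differentiation, respectively, the conditional variance of $\zeta_i$ and the absolute derivative in $z$ of its conditional mean are at most
\[
 C\sum_j(M''_{ij})^2\,\Prob(T_j<0\mid z).
\]
This is always at most $C$.
If $|z|\leq2s_i$, it is at most $Ce^{-s^2/4}$, because $\E[T_j\mid z]=s_j+R_{ij}z\geq7s/8$ for weak pairs.
As $\E\zeta_i=0$, it follows that $\E[\zeta_i^2\mid z]\leq Ce^{-s^2/4}$ for $|z|\leq2s_i$, and $\E[\zeta_i^2\mid z]\leq C(1+z^2)$ for all $z$.
Therefore
\[
 \E[\zeta_i^2;\,T_i\leq\delta s]\leq Ce^{-s^2/4}\,\Prob(T_i\leq\delta s)+Ce^{-s_i^2}.
\]
By (\ref{eq:mills}), $\Prob(T_i\leq\delta s)\leq Cq_i\exp(2\sqrt L\,\delta s^2)$.
This proves (\ref{eq:low}) for small $\delta$.
The assertion about $\|\eta\|_R$ follows because $\sigma$ vanishes on the support of $\eta$.

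(d) Put $f_i=(1+|g_i|)1\{s\sigma_i\leq1+|g_i|\}$, so that $1+|g_i|\leq f_i+s\sigma_i$.
If $f_i\neq0$, then $t_i\leq C(1+|g_i|)/s$.
Since $g$ is independent of $t$, (\ref{eq:mills}) gives $\E f_i^2\leq Cq_i$.
Hence $\|f\|=O_P(\sqrt k)$, and the first inequality follows.
The second follows from the first, (\ref{eq:R}) and $k=o(p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
We will find a function $Q_0=O_P(\cE)$ of $t$ with two properties.
First, $\inf\tilde Q=Q_0+o_P(\cE)$.
Second, for every sequence $\varepsilon_p\to0$, (\ref{eq:near}) holds uniformly over all $a$ with $\tilde Q(a)\leq Q_0+\varepsilon_p\cE$.
By (\ref{eq:cgmt}), the first property passes to $Q$.
So does the second, on taking for $\mathcal X$ the set where $\|a^\downarrow-a^\circ\|^2\geq\varepsilon(1/p+k/n^2)$ or $\|a^\downarrow-a^\circ\|_1\geq\varepsilon$.
Together they imply the lemma.

For every $\rho\geq0$ and $a=Dx\geq0$,
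\begin{align}
 \tilde Q(a)+\frac{\rho^2}2\geq\rho H\|x\|_R+(t+\rho g)^\top x+\frac12\bigl(u(x)_+-\rho\bigr)^2.
 \label{eq:basic}
\end{align}
Also $H=(1+o_P(1))\sqrt n$.

\emph{Case (A).}
Take $Q_0=0$, $\rho_0=0$ and $\rho=\varepsilon\sqrt\cE$ with $\varepsilon$ fixed.
Then $\rho s\to0$, $k=o(n)$ and $\|t_-\|=o_P(\rho\sqrt n)$.
By (\ref{eq:basic}) and Lemma~\ref{lem:tails}(d), with high probability and for all $x\geq0$,
\[
 \tilde Q(a)+\frac{\rho^2}2\geq\rho H\|x\|_R+\sigma^\top x-\|t_-\|\,\|x\|-\rho|g^\top x|\geq c\rho\sqrt n\,\|x\|,
\]
where $c$ does not depend on $\varepsilon$.
Thus $-\varepsilon^2\cE/2\leq\inf\tilde Q\leq0$, and $\tilde Q(a)\leq\rho^2$ implies
\[
 \|a\|^2\leq C\varepsilon^2s^2\cE/n\leq C\varepsilon^2/p.
\]
Since $\varepsilon$ is arbitrary and $\|a\|_1\leq\sqrt p\,\|a\|$, both properties hold.

\emph{Cases (B) and (C).}
In case (B), take $\rho=\rho_0=\sqrt{2\theta}$, so that $K=\kappa n$.
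In case (C), take $\rho_0=0$ and $\rho=\|t_-\|/\sqrt n$, and note that $\kappa\to0$.
Put $Q_0=-\rho^2/2$.
By (\ref{eq:sizes}) and Lemma~\ref{lem:tails}, in both cases $\rho^2\asymp\cE\asymp k/(ns^2)$ in probability, and
\begin{align}
 \|\eta\|,\ \|\eta\|_R=(1+o_P(1))\rho\sqrt n,\qquad
 g^\top\eta=-(\kappa+o_P(1))\,n\rho.
 \label{eq:eta}
\end{align}
Let $x^\circ=\eta/\{n(1-\kappa)\}$.
Then $u(x^\circ)=(1+o_P(1))\rho$ and $t^\top x^\circ=-(1+o_P(1))\rho^2$.
Hence $\tilde Q(Dx^\circ)=Q_0+o_P(\cE)$.

For the lower bound, Lemma~\ref{lem:tails}(c) gives, uniformly in $x\geq0$,
\[
 T^\top x=\sigma^\top x-\eta^\top Rx+x^\top(R-I)\eta
 \geq\frac12\sigma^\top x-\eta^\top Rx-o_P(\rho\sqrt n)\|x\|.
\]
The remaining term $(\rho-\rho_0)g^\top x$ in (\ref{eq:basic}) vanishes in case (B).
In case (C), its absolute value is at most $O_P(\rho)\|x\|+o_P(1)\sigma^\top x$, by Lemma~\ref{lem:tails}(d).
Put $\mu=\max\{1,\sqrt n\|x\|/\rho\}$.
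Then (\ref{eq:basic}) and (\ref{eq:eta}) give
\begin{align}
 \tilde Q(a)-Q_0\geq\bigl(\|\eta\|_R\|x\|_R-\eta^\top Rx\bigr)+\frac14\sigma^\top x
 +\frac12\bigl(u(x)_+-\rho\bigr)^2-o_P(\mu\rho^2).
 \label{eq:three}
\end{align}

Suppose that $\tilde Q(a)\leq Q_0+\varepsilon_p\cE$.
The first three terms on the right of (\ref{eq:three}) are non-negative, so each is $o_P(\mu\rho^2)$.
Write $x=\ell\eta+x'$ with $\ell=\|x\|_R/\|\eta\|_R=O_P(\mu/n)$.
Then
\[
 \|x'\|_R^2=2\ell\bigl(\|\eta\|_R\|x\|_R-\eta^\top Rx\bigr)=o_P(\mu^2\rho^2/n),
 \qquad \sigma^\top|x'|=\sigma^\top x=o_P(\mu\rho^2).
\]
Since $\rho s=O_P(1)$ and $k=O(n)$, Lemma~\ref{lem:tails}(d) yields $\|x'\|=o_P(\mu\rho/\sqrt n)$ and then $g^\top x'=o_P(\mu\rho)$.
By (\ref{eq:eta}),
\[
 u(x)=\ell n(1-\kappa)\rho+o_P(\mu\rho).
\]
The third term of (\ref{eq:three}) now forces $\ell n(1-\kappa)=1+o_P(\mu)$.
On the other hand, $\sqrt n\|x\|/\rho\leq\ell n+o_P(\mu)$.
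As $\kappa\leq\lambda$ is bounded away from one, we get $\mu=O_P(1)$.
With (\ref{eq:three}), this proves the first property.

It also shows that $\|x-x^\circ\|=o_P(\rho/\sqrt n)$ and $\sigma^\top x=o_P(\rho^2)$.
One more application of Lemma~\ref{lem:tails}(d) gives
\[
 \|a-Dx^\circ\|=o_P(\sqrt k/n),\qquad \|a-Dx^\circ\|_1=o_P(k/n).
\]
Finally, $Dx^\circ=m/\{n(1-\kappa)\}$.
Its rearrangement is within the same distances of $a^\circ$, by Lemma~\ref{lem:tails}(a) in case (B) and because $\kappa\to0$ in case (C).
This proves the second property.
\end{proof}

\section{Proof of Theorem~\ref{thm:factors}}

Write $X=(y\one^\top+VF^\top)/\sqrt p+X'$.
Here $(y,V)$ is an $n\times(r+1)$ standard normal matrix, and $X'$ is independent of it with $N(0,B)$ rows.
Condition on $(y,V)$, rotate it to upper triangular form with positive diagonal, and multiply the data by $\sqrt p/\|y\|$.
The triangular factor divided by $\|y\|$ tends to the identity in probability.
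We may therefore assume that the rows of the data matrix are $b^\top$, $Z_1$ and $Z$, where
\[
 b_i=1+g_{0i}+o(1)\ \mbox{ uniformly in }i,\qquad Z_1=(I_r+o(1))F^\top+G.
\]
The vector $g_0$, the $r$ rows of $G$ and the $n-r-1$ rows of $Z$ are independent $N(0,\Gamma)$.
As before we put $s_i=\Gamma_{ii}^{-1/2}$.
The hypotheses remain valid after moving $z$ slightly towards one.

We still have $\one^\top b=p$, $Z_1\one=0$ and $Z\one=0$.
So Lemma~\ref{lem:exist} holds with
\[
 \xi_1=Z_1w,\quad \xi=Zw,\quad \bar b=b+Z_1^\top\xi_1,\quad
 \tau=\bar b+Z^\top\xi,\quad p\nu=1+\|\xi_1\|^2+\|\xi\|^2.
\]
Let $G_i$ denote the $i$-th column of $G$.
If $\xi_1\to0$ in probability, then
\begin{align}
 |\bar b_i-1-g_{0i}|\leq o_P(1)\,(1+\|G_i\|)\quad\mbox{uniformly in }i.
 \label{eq:bbar}
\end{align}

\emph{The case $z<1$.}
Choose $z'<1$ and $\varepsilon>0$ with $z'/\sqrt{1+\varepsilon^2}>z$.
Put
\[
 b_i^-=z'+g_{0i}-\varepsilon\|G_i\|,\qquad t=Db^-,\qquad k=k(z),\qquad \cE=\alpha/s^2,
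\]
and let $Q^-$ be $Q$ with $b^-$ in place of $b$.
The variable $t_i$ is a $\sqrt{1+\varepsilon^2}$-Lipschitz function of standard normal variables, with mean $z's_i-O(1)$.
By Gaussian concentration, for large $p$,
\[
 \E\exp\{-z's_it_i/(1+\varepsilon^2)\}\leq\bar\Phi(zs_i).
\]
Hence $\Prob(t_i\leq x/s)\leq e^{Cx}\bar\Phi(zs_i)$ for $x\geq0$, and $\E\|t_-\|^2\leq Ck/s^2$.
The proof of Lemma~\ref{lem:tails}(d) with $\rho_0=0$ therefore applies to this $t$.
Moreover,
\begin{align}
 \|t_-\|^2=o_P(n\cE),\qquad \#\{i:t_i<0\}=o_P(p\cE).
 \label{eq:few}
\end{align}
Indeed, if $k\to0$, both quantities vanish with high probability.
If $k=o(n^2/p)$, use Markov's inequality and $k\leq\{kp\bar\Phi(zs)\}^{1/2}=o(n/s^2)$.

These are the only facts about $t$ used in case (A) of Lemma~\ref{lem:near}.
Thus $\inf Q^-\geq-o_P(\cE)$, and
\begin{align}
 a\geq0,\quad Q^-(a)\leq o_P(\cE)\quad\Longrightarrow\quad\|a\|=o_P(p^{-1/2}).
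 \label{eq:small}
\end{align}
Since $b\geq b^-$, there is $\xi^*=o_P(1)$ with $b+Z^\top\xi^*\geq0$.
So the scaling exists with high probability, and (\ref{eq:apriori}) gives $\|\xi_1\|+\|\xi\|\to0$.
By (\ref{eq:bbar}), with high probability $\bar b\geq b^-+2\delta\one$, where $\delta=(1-z')/4$.

Repeat the proof of Lemma~\ref{lem:split}(a) with this $\delta$ and with $\bar b$ in place of $b$.
The count $\#\{i:\bar b_i<2\delta\}$ is controlled by (\ref{eq:few}).
The only other change is that $v^0/\nu$ now depends on $Z$ through $\xi_1$.
Choose $\varepsilon_p\to0$ with $\|\xi_1\|\leq\varepsilon_p$ with high probability, and consider the set
\[
 \mathcal V=\bigl\{1/\max(b+Z_1^\top x,\delta)-\one:\ x\in\mathbb R^r,\ \|x\|\leq\varepsilon_p\bigr\}.
\]
It is independent of $Z$ and has radius $o_P(\sqrt p)$.
It is an $O_P(\sqrt p)$-Lipschitz image of a ball of radius $\varepsilon_p$ in $\mathbb R^r$.
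By the Sudakov--Fernique inequality, $\Gamma^{1/2}\mathcal V$ has Gaussian width $o_P(\sqrt p/s)$.
Chevet's inequality \cite{Vershynin} bounds $\E_Z\sup_{v\in\mathcal V}\|Zv\|$ by a constant times this width plus $\sqrt n$ times the radius of $\Gamma^{1/2}\mathcal V$.
Hence $\|Zv^0\|=o_P(\sqrt\cE)$, and (\ref{eq:gap}) holds with $\bar b$ in place of $b$.

Since $\bar b\geq b^-$ and $a\geq0$, we get $Q^-(a)\leq o_P(\cE)$.
By (\ref{eq:small}), $w=v+a$ satisfies $\|w-\one/p\|=o_P(p^{-1/2})$.
Thus $\cC\to1$.

\emph{The case $z>1$.}
Let $U=\{i:g_{0i}<-z,\ \|G_i\|\leq1\}$.
The law of large numbers in the proof of Lemma~\ref{lem:tails}(a), applied with means $zs_i$, gives $\#\{i:g_{0i}<-z\}=(1+o_P(1))k(z)$.
The matrix $G$ is independent of $g_0$, and $\max_i\Prob(\|G_i\|>1)\to0$.
Hence $|U|=(1+o_P(1))k(z)$.

Lemma~\ref{lem:ball} holds with the same proof once $\frac12\|Z_1v\|^2$ is added to $J$.
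On the event $\cC\geq\varepsilon$, we thus have $\xi_1\to0$ and $\|\xi\|=O_P(\sqrt\alpha/s)$.
By (\ref{eq:bbar}) and $\tau>0$, we may assume that $(Z^\top\xi)_i\geq(z-1)/2$ for all $i\in U$.
Summing over $U$ and using (\ref{eq:norms}),
\[
 \frac{z-1}2|U|\leq\|Z\one_U\|\,\|\xi\|=O_P\bigl(\sqrt{n\alpha|U|}/s^2\bigr),
\]
where $\one_U$ is the indicator vector of $U$.
So $|U|=O_P(n^2/p)$ on this event.
Since $k(z)p/n^2\to\infty$, its probability tends to zero. \qed

\section{Proof of Proposition~\ref{prop}}

Take $\Sigma=A$.
Let $\check w$ be the scaling of $\check S=S+\omega\,\diag(S)$, and put
\[
 x=\check w-\one,\qquad f=\check S\one-\one,\qquad \varepsilon=\tfrac12\omega\min_iA_{ii}.
\]
Since $n/\log p\to\infty$, the smallest eigenvalue of $\check S$ is at least $\varepsilon$ with high probability.
Multiplying $\check Sx+\one-1/\check w=-f$ by $x^\top$ then gives
\[
 \varepsilon\|x\|^2+\sum_i\frac{x_i^2}{1+x_i}\leq\sum_i|x_if_i|.
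\]
If $|f_i|\leq1/2$, then $|x_if_i|\leq x_i^2/(1+x_i)+f_i^2/2$, as one sees by treating $x_i\leq1$ and $x_i>1$ separately.
Otherwise $|x_if_i|\leq2|x_i|f_i^2$.
Hence
\[
 \varepsilon\|x\|^2\leq\frac12\|f\|^2+2\|x\|\Bigl(\sum_if_i^4\Bigr)^{1/2}.
\]
The variable $(S\one)_i-1$ is an average of $n$ independent centered products of two Gaussian variables, each product having variance $pA_{ii}+1\leq2pA_{ii}$.
Therefore $\E f_i^4\leq C(A_{ii}/\alpha+\varepsilon^2)^2=o(\varepsilon^2)$, and $\|x\|^2=o_P(p)$ follows.

In the model (\ref{eq:spike}), $A_{ii}\leq1/p+1/\Omega$.
A suitable $\omega$ thus exists when $n\to\infty$ and $\alpha\Omega\to\infty$. \qed

\end{document}
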